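# Traffic Rotation under Weak Generic Spillovers on Creator Economy Platforms: A Tight Bound on the Switching Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that divides traffic among creators must decide how often to redivide it. When creators grow independently, Wang, Feng and Wan (2026) find that the optimal policy for $N$ creators has at most $2N-1$ phases and ends with all admitted creators sharing traffic. We show that arbitrarily weak interaction can destroy this structure. We add spillovers of strength $\varepsilon$ to their linear and Bass models. Suppose that there are at least three creators, that all pass an explicit admission test, and that the spillover matrix avoids finitely many explicit hyperplanes, as uniform spillovers always do. Then for all small $\varepsilon\neq0$, after a transient of bounded length, every optimal policy serves at most two creators at a time and changes phase $\Theta(1/|\varepsilon|)$ times per unit of time, forever. The switching rate thus diverges as the spillovers vanish. With exactly three creators, the policy eventually rotates in a cyclic order that we identify. If the spillovers are also uniform and growth is linear, ignoring them costs $\Theta(\varepsilon^2)$ in revenue.

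*Key words:* creator economy, traffic allocation, spillovers, optimal control

## 1. Introduction

Creators on a content platform share an audience. One creator's followers may bring new viewers to another, or use up attention that the other could have won. Each such effect may be small, so it is natural to plan traffic as if it were absent.

Wang, Feng and Wan (2026), henceforth WFW, solve the planning problem without these effects. Their platform earns advertising revenue from traffic and subscription revenue from followers. Its optimal policy admits creators one at a time, gives each at most one exclusive phase, and then settles into a *balanced phase* in which all admitted creators share traffic. WFW leave competitive and complementary dynamics to future work. We study how far their characterization extends in that direction, through three questions.

**Research Question 1:** Can three interacting creators share traffic in an optimal policy? Under uniform spillovers, where growth depends on the platform's total follower count, they cannot. This holds for complementarity of any strength and for competition up to an explicit limit (Theorem 1). The obstruction comes from two features of WFW's model: dual revenue streams and unequal capabilities.

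**Research Question 2:** How often must the platform switch? Our main result concerns three or more creators who pass WFW's admission test, under weak spillovers satisfying an explicit generic condition. After a bounded transient, every optimal policy changes phase at least $c/|\varepsilon|$ times per unit of time, and we prove a matching upper bound (Theorem 2). With three creators, the phases eventually follow a fixed cyclic order (Theorem 3). With two, the balanced phase survives (Proposition 1).

**Research Question 3:** How much revenue is at stake? Under weak uniform spillovers, a sustained three-way split with shares bounded away from zero loses at least order $\varepsilon^2$, however the shares are tuned. Under linear growth, WFW's policy loses no more than that order (Proposition 2).

Section 2 discusses related work and Section 3 sets up the model. Sections 4 and 5 analyze the optimal policy, Section 6 studies revenue, and Section 7 concludes. All proofs follow the references.

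## 2. Literature Review

The closest work is WFW, whose model is the case $\varepsilon=0$ of ours. We use their results for comparison only. With independent creators, the problem is a deterministic bandit problem of the kind solved by Gittins (1979), and Nash (1980) shows that index rules survive certain multiplicative interactions among rewards. Ohayon, Taitler and Ben-Porat (2026) study spillovers among creators in a static game of effort choice, where the timing of traffic plays no role.

Our methods come from optimal control. Goh (1966) found a necessary condition for several controls to be singular at once; see also Agrachev and Sachkov (2004). Chitour, Jean and Trélat (2008) show that minimizing singular trajectories are generically absent in broad classes of control-affine problems. Our Lemma 1 is a finite-interval form of Goh's condition and uses the classical square-loop variation. Theorem 1 follows from that condition and an identity specific to this model. Using second-order conditions to limit the number of arcs is also an established idea (Agrachev and Sigalotti 2003).

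Cyclic operation is known to beat steady operation in some control problems (Bittanti, Fronza and Guardabassi 1973), including advertising with S-shaped response (Feinberg 1992). The rotation here needs no S-shape, since it occurs under linear growth. Our contribution is to determine the switching rate of every exact optimizer, from both sides and uniformly over an infinite horizon, together with the order of rotation for three creators. We know of no earlier result of this kind for traffic allocation.

## 3. Model

**Creators and Growth.** As in WFW, there are $N$ creators with capabilities $\rho_1>\dots>\rho_N>0$, follower capacities $m_i$, and follower counts $S_i(t)$, where $0\le S_i(0)<m_i$. In isolation, a unit of traffic brings creator $i$ new followers at the rate
$$F_i(S_i)=\Big(p\rho_i+q\frac{S_i}{m_i}\Big)\Big(1-\frac{S_i}{m_i}\Big),\qquad p>0,\quad q\ge0 .$$
This is the Bass (1969) model when $q>0$ and the linear model when $q=0$.

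**Control and Spillovers.** An *allocation* is a measurable choice of traffic shares $u_i(t)\ge0$ with $\sum_iu_i=1$. Given a real matrix $\gamma$ and a strength $\varepsilon$, followers evolve by
$$\dot S_i=u_iW_i,\qquad W_i=g_iF_i(S_i),\qquad g_i=\exp\Big(\varepsilon\sum_j\gamma_{ij}S_j\Big).\tag{1}$$
Spillovers are *uniform* if every $\gamma_{ij}=1$. They are then complementary for $\varepsilon>0$ and competitive for $\varepsilon<0$.

**Objective.** Let $r>0$ be the subscription fee, $\delta>0$ the discount rate, and $\kappa=r/\delta$. We measure time so that total traffic is one; for total traffic $A$, replace $r$ and $\delta$ by $r/A$ and $\delta/A$. WFW's marginal value index and its counterpart with spillovers are
$$\Phi_i=\rho_i(1+\kappa F_i),\qquad \hat\Phi_i=\rho_i(1+\kappa W_i).$$
The platform maximizes
$$\Pi=\int_0^\infty e^{-\delta t}\sum_i\rho_i(u_i+rS_i)\,dt=\kappa\sum_i\rho_iS_i(0)+\int_0^\infty e^{-\delta t}\sum_iu_i\hat\Phi_i\,dt,\tag{2}$$
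where the second form follows by integration by parts. An optimal allocation exists by weak-* compactness, because the problem is discounted, bounded and affine in $u$. Let $V(S)$ be the maximum of the last integral from state $S$, and put $Y=\delta V$.

**Phases.** A creator is *served* in an interval if it receives a positive amount of traffic there. A *phase* is a maximal open interval on which the set $\{i:u_i>0\}$ is almost everywhere constant. We name a phase by this set.

The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on $\gamma$ and on WFW's data. They do not depend on time, on the allocation, or on $\varepsilon$ in a bounded range.

## 4. Optimal Policy: Uniform Spillovers

For any spillover matrix, define
$$\Omega_{ij}(S)=\delta(\hat\Phi_i-\hat\Phi_j)+\varepsilon\big[\gamma_{ji}(Y-\rho_j)W_i-\gamma_{ij}(Y-\rho_i)W_j\big]=-\Omega_{ji}(S).\tag{3}$$
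This measures the gain from serving $i$ just before $j$ instead of just after. The first term favors the higher index. The second favors the creator whose growth does more for the other.

Define the *loss* of an allocation on $J=[a,b]$ by
$$R(J)=V(S(a))-\int_a^be^{-\delta(t-a)}\sum_iu_i\hat\Phi_i\,dt-e^{-\delta(b-a)}V(S(b))\ \ge0 .$$
An optimal allocation has zero loss on every interval. The next lemma shows that alternating between two creators is costly unless their order is nearly irrelevant.

**Lemma 1.** *Let $\gamma$ and the allocation be arbitrary. Suppose that $J=[a,b]$ has length $|J|\le1$ and contains four nonoverlapping intervals, in each of which creators $i\ne j$ both receive at least $\nu>0$ units of traffic. Then*
$$R(J)\ge\nu^2\big(c\,|\Omega_{ij}(S(b))|-C|J|\big).$$

A three-way split therefore requires $\Omega_{ij}=\Omega_{jk}=\Omega_{ki}=0$. When $\varepsilon=0$, the third equation follows from the first two. Under uniform spillovers, however,
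$$\Omega_{ij}+\Omega_{jk}+\Omega_{ki}=\varepsilon\det\begin{pmatrix}1&\rho_i&W_i\\1&\rho_j&W_j\\1&\rho_k&W_k\end{pmatrix}.\tag{4}$$
If the three indices $\hat\Phi_l$ have a common value $y$, then $\kappa W_l=y/\rho_l-1$. The determinant is then $y\Delta_{ijk}/\kappa$, where
$$\Delta_{ijk}=\frac{(\rho_i-\rho_j)(\rho_j-\rho_k)(\rho_k-\rho_i)}{\rho_i\rho_j\rho_k}\neq0.\tag{5}$$
Pairwise preferences over the order of service can thus form a cycle. Both revenue streams are needed for this. Without advertising, the bracket in (3) would be $Y(W_i-W_j)$, whose cyclic sum is zero.

**Theorem 1.** *Let spillovers be uniform, with $\varepsilon\ne0$ and $\varepsilon\ge-r$. At almost every time, every optimal allocation gives positive traffic to at most two creators.*

## 5. Optimal Policy: General Weak Spillovers

We now fix any matrix $\gamma$ and let $\varepsilon$ be small. We consider creators who would all be admitted without spillovers.

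**Assumption 1.** $\Phi_i(S_i(0))>\rho_1$ for every $i$.

This is WFW's admission condition under linear growth and their sufficient condition under Bass growth. It allows creators to start in the accelerating stage.

### 5.1. Long-Term Follower Base

Several of WFW's conclusions survive. Their ceiling $\bar S_i$ is the solution of $\Phi_i=\rho_1$ on the decreasing branch of $\Phi_i$.

**Proposition 1.** *Under Assumption 1, there are $T,\varepsilon_0>0$ such that for $0<|\varepsilon|\le\varepsilon_0$, every optimal allocation has the following properties.*

*(a) After time $T$, all indices $\Phi_i$ lie within $C|\varepsilon|$ of each other.*

*(b) After time $T$, every creator is served in every interval of length $C|\varepsilon|$.*

*(c) $S_1(t)\to m_1$, and $\lim_tS_i(t)=\bar S_i+O(\varepsilon)$ for $i\ne1$.*

*(d) If $N=2$, the two creators eventually share traffic forever.*

Part (b) is the delicate one. Creators $2,\dots,N$ receive only a finite amount of traffic in total, yet the platform never lets the gaps between their turns grow.

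### 5.2. The Switching Rate

Define
$$K_{ij}=(\rho_1-\rho_i)(\rho_1-\rho_j)\Big(\frac{\gamma_{ji}}{\rho_i}-\frac{\gamma_{ij}}{\rho_j}\Big),\qquad\Gamma_{ijk}=K_{ij}+K_{jk}+K_{ki}.$$

**Assumption 2.** $\Gamma_{ijk}\neq0$ for all distinct $i,j,k$.

Uniform spillovers give $\Gamma_{ijk}=\rho_1\Delta_{ijk}$ and always qualify. Since $\Gamma_{ijk}$ is linear in $\gamma$, the assumption excludes only finitely many hyperplanes. For $N=3$ it reads $\rho_2\gamma_{23}\ne\rho_3\gamma_{32}$.

**Theorem 2.** *Let $N\ge3$ and let Assumptions 1 and 2 hold. There are $T,\varepsilon_0>0$ such that for $0<|\varepsilon|\le\varepsilon_0$, every optimal allocation has the following properties on $[T,\infty)$.*

*(a) It consists of a locally finite sequence of phases, each serving one or two creators.*

*(b) Every interval of length $\ell\ge|\varepsilon|$ meets at least $c\ell/|\varepsilon|$ and at most $C\ell/|\varepsilon|$ phases.*

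WFW's finite bound on the number of phases therefore has no counterpart here. Even the number of phases per unit of time has no bound that holds for all weak spillovers.

The intuition is a trade-off. A round of length $h$ in the favorable order gains about $|\varepsilon|h^2$. It also lets the indices drift apart, which costs about $h^3$. The best round length is then of order $|\varepsilon|$.

### 5.3. Three Creators

With three creators we can also describe the sequence of phases.

**Theorem 3.** *In the setting of Theorem 2, let $N=3$ and label the creators so that $\varepsilon\Gamma_{ijk}>0$. From some time on, the phases of every optimal allocation repeat the pattern*
$$\{i\},\ [\{i,j\}],\ \{j\},\ [\{j,k\}],\ \{k\},\ [\{k,i\}],$$
*where a bracketed phase may be absent from any given round. Under uniform spillovers, the order is $1\to2\to3$ if $\varepsilon<0$ and $3\to2\to1$ if $\varepsilon>0$.*

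In every round, each creator has all the traffic for a while and is then dropped. This happens even under linear growth, where WFW's policy has no reversal.

**Example 1.** Take the data of WFW's Example 1: $\rho=(3,2,1.5)$, $m=(2,4,2.5)$, $S(0)=(1.8,1.2,0.2)$, $q=5$ and $p=r=\delta=1$. Direct evaluation gives the initial indices $5.25$, $6.9$ and $4.122$, so Assumption 1 holds. Let only creators 2 and 3 interact, with $\gamma_{23}=\gamma_{32}=1$. Then $\Gamma_{123}=-1/4$. Any sufficiently slight rivalry between these two eventually makes the platform rotate $1\to2\to3$ forever. A slight complementarity reverses the order.

## 6. Revenue Performance

One might hope to keep a balanced phase and correct its shares for the spillovers. Such a correction cannot remove a loss of order $\varepsilon^2$. Under linear growth, WFW's policy is the *index policy*, which serves the creators with the largest $\Phi_i$ and keeps tied indices equal.

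**Proposition 2.** *Let spillovers be uniform and let $\varepsilon\neq0$ be sufficiently small.*

*(a) An allocation that gives each of three fixed creators a share of at least $\mu>0$ throughout $[a,a+1]$ falls short of the optimal revenue by at least $c\mu^2e^{-\delta a}\varepsilon^2$.*

*(b) Under linear growth, the index policy falls short by at most $C\varepsilon^2$. If $N\ge3$ and Assumption 1 holds, its shortfall is $\Theta(\varepsilon^2)$.*

## 7. Conclusion

For three or more admitted creators, weak generic spillovers replace WFW's final balanced phase by switching at a rate of order $1/|\varepsilon|$. In this setting there are three practical lessons.

- **Follower targets remain reliable.** The ceilings move by only $O(\varepsilon)$.
- **Dropping a creator need not reflect a lower valuation.** The optimal policy keeps dropping and reinstating creators whose indices are almost equal.
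- **The gain from rotation can be small.** Under uniform spillovers and linear growth it is of second order, so it should be weighed against switching costs, which the model omits.

We have not determined the leading constant in the switching rate, the order of service for $N\ge4$, or the behavior on the excluded hyperplanes. These questions remain open.

## References

Agrachev AA, Sachkov YL (2004) *Control Theory from the Geometric Viewpoint* (Springer).

Agrachev AA, Sigalotti M (2003) On the local structure of optimal trajectories in $\mathbb R^3$. *SIAM J. Control Optim.* 42(2):513–531.

Bass FM (1969) A new product growth for model consumer durables. *Management Sci.* 15(5):215–227.

Bittanti S, Fronza G, Guardabassi G (1973) Periodic control: A frequency domain approach. *IEEE Trans. Automatic Control* 18(1):33–38.

Chitour Y, Jean F, Trélat E (2008) Singular trajectories of control-affine systems. *SIAM J. Control Optim.* 47(2):1078–1095.

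Feinberg FM (1992) Pulsing policies for aggregate advertising models. *Marketing Sci.* 11(3):221–234.

Gittins JC (1979) Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B* 41(2):148–177.

Goh BS (1966) Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control* 4(4):716–731.

Nash P (1980) A generalized bandit problem. *J. Roy. Statist. Soc. B* 42(2):165–169.

Ohayon S, Taitler B, Ben-Porat O (2026) Content creation with spillovers: An incentive design approach. arXiv:2603.14372.

Wang Z, Feng L, Wan Z (2026) Dynamic traffic allocation for revenue maximization on creator economy platforms. arXiv:2608.02293.

---

# Proofs of Statements

We use the coordinates $x_i=\int_0^{S_i}ds/F_i(s)$, in which (1) becomes $\dot x_i=u_ig_i$. Since $dS_i/dx_i=F_i$ is a polynomial in $S_i$, the functions $S_i$, $F_i$, $g_i$ and $1/g_i$ are bounded, with bounded derivatives of each order in $x$. Identities involving time derivatives hold almost everywhere.

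## EC.1. Proof of Lemma 1

We first express revenue as a function of the path. Put $\bar Y=Y(S(b))$ and
$$\alpha_l=\frac{\hat\Phi_l-\bar Y}{g_l}=\frac{\rho_l-\bar Y}{g_l}+\kappa\rho_lF_l .$$
For $v\in L^1(J;\mathbb R^N)$, define
$$x^v(\theta)=x(a)+\int_a^\theta v,\qquad\tau(\theta)=\int_a^\theta\sum_l\frac{v_l}{g_l(x^v)},\qquad E(v)=\int_Je^{-\delta\tau}\sum_l\alpha_l(x^v)v_l .$$
The given allocation corresponds to $v^0_l=u_lg_l$.

Suppose that $v^0/2\le v\le2v^0$ and $\int_Jv=\int_Jv^0$. Following $x^v$ with $\tau$ as elapsed time is then an allocation that leads from $S(a)$ to $S(b)$. With an optimal continuation, its value in the last integral of (2) is $E(v)+V(S(b))$. Hence
$$R(J)\ge E(v)-E(v^0).\tag{6}$$

The functional $E$ is built from indefinite integration, smooth pointwise functions of continuous paths, and products of continuous with integrable functions. It is therefore smooth near the set $\{0\le v\le2v^0\}$, and its third derivative in the $L^1$ norm is bounded by $C$ on that set. On the same set $\|v\|_1\le C|J|$, so
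$$\|E''(v)-E''(0)\|\le C|J|.\tag{7}$$

Let $J_1,\dots,J_4$ be the four intervals in order. Define $\zeta$ by
$$\zeta_i=v_i^0\Big(\frac{\mathbf 1_{J_1}}{\int_{J_1}v^0_i}-\frac{\mathbf 1_{J_3}}{\int_{J_3}v^0_i}\Big),\qquad\zeta_j=v_j^0\Big(\frac{\mathbf 1_{J_2}}{\int_{J_2}v^0_j}-\frac{\mathbf 1_{J_4}}{\int_{J_4}v^0_j}\Big),$$
with all other components zero. Then $\int_J\zeta=0$ and $\|\zeta\|_1=4$.

The path $x^{\sigma\zeta}$ runs counterclockwise around a square of side $\sigma$ in the $(x_i,x_j)$ plane. Along it,
$$e^{-\delta\tau}=1-\delta\sum_l\frac{x_l-x_l(a)}{g_l(x(a))}+O(\sigma^2).$$
Green's theorem gives
$$E(\sigma\zeta)=\sigma^2\Big[\partial_i\alpha_j-\partial_j\alpha_i+\delta\Big(\frac{\alpha_i}{g_j}-\frac{\alpha_j}{g_i}\Big)\Big]_{x(a)}+O(\sigma^3).$$
Since $\partial_i\alpha_j=\varepsilon\gamma_{ji}(\bar Y-\rho_j)W_i/(g_ig_j)$, the bracket evaluated at $x(b)$ equals $\Omega_{ij}(S(b))/(g_ig_j)$. Evaluating it at $x(a)$ changes it by $O(|J|)$. By (7),
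$$\tfrac12E''(v)[\zeta,\zeta]=\frac{\Omega_{ij}(S(b))}{g_ig_j}+O(|J|)\qquad\text{for }0\le v\le2v^0 .$$

For $\sigma=c\nu$ with $c$ small, inequality (6) applies to both $v^0\pm\sigma\zeta$. Averaging the two inequalities cancels the first-order terms and gives
$$R(J)\ge\sigma^2\Big(\frac{\Omega_{ij}(S(b))}{g_ig_j}-C|J|\Big).$$
Interchanging $i$ and $j$ gives the other sign. ∎

## EC.2. Proof of Theorem 1

Suppose that $u_i,u_j,u_k>0$ on a set of positive measure, and let $b>0$ be a density point of that set. Every interval $[b-h,b]$ can be cut into four intervals that each serve all three creators. The loss is zero, so Lemma 1 with $h\to0$ gives $\Omega_{ij}=\Omega_{jk}=\Omega_{ki}=0$ at $S(b)$.

By (4), the three points $(\rho_l,W_l)$ lie on a line $W=w_0+w_1\rho$. Substituting in (3),
$$0=\frac{\Omega_{ij}}{\rho_i-\rho_j}=\delta+(r+\varepsilon)w_0+w_1\big[r(\rho_i+\rho_j)+\varepsilon Y\big].$$
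Subtracting the same equation for $(i,k)$ gives $w_1=0$. Then $w_0=W_i>0$ and $\delta+(r+\varepsilon)w_0=0$, which contradicts $\varepsilon\ge-r$. ∎

## EC.3. Proof of Proposition 1

In EC.3–EC.5, the allocation is optimal and $|\varepsilon|$ is sufficiently small.

### EC.3.1. Optimality Conditions

By the contraction principle, the costate equations
$$\lambda_i(t)=\int_t^\infty e^{-\delta(\tau-t)}F_i\Big(r\rho_i+\varepsilon\sum_j\gamma_{ji}u_jg_j\lambda_j\Big)d\tau\tag{8}$$
have a unique bounded solution, and $|\lambda_i|\le C$. Put $Y_i=\rho_i+g_i\lambda_i$.

The Jacobian of the dynamics in $x$ is $O(\varepsilon)$. Perturbations of the state therefore grow more slowly than $e^{\delta t/2}$, and we may differentiate $\Pi$ under the integral sign. Integrating by parts against (8), the derivative of $\Pi$ toward another allocation $\tilde u$ is
$$\int_0^\infty e^{-\delta t}\sum_iY_i(\tilde u_i-u_i)\,dt .$$
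So traffic goes only to creators with maximal $Y_i$. Differentiating $Y_i$ gives
$$\dot Y_i=\delta(Y_i-\hat\Phi_i)+\varepsilon\sum_ju_j\big[\gamma_{ij}(Y_i-\rho_i)W_j-\gamma_{ji}(Y_j-\rho_j)W_i\big].\tag{9}$$

The derivative of $\max_iY_i$ is $\sum_iu_i\dot Y_i$, in which the $\varepsilon$ terms cancel. Since $\max_iY_i$ is bounded and tails of optimal allocations are optimal,
$$\max_iY_i(t)=\delta\int_t^\infty e^{-\delta(\tau-t)}\sum_iu_i\hat\Phi_i\,d\tau=Y(S(t)).\tag{10}$$
Define the *slack* $s_i=Y-Y_i\ge0$. It is bounded and Lipschitz, and $u_is_i=0$. In particular, $s_i(t)=0$ if $i$ is served in every neighborhood of $t$. With $\chi_i=e^{-\delta t}/g_i$, equations (3), (9) and (10) give
$$\frac d{dt}(\chi_is_i)=\chi_i\sum_ju_j\Omega_{ij}.\tag{11}$$

### EC.3.2. Proof of Part (a)

**Claim.** *If $s_j(t)=0$ and $F_j'(S_j(t))\le0$, then $\Phi_i(t)\le\Phi_j(t)+C_0|\varepsilon|$ for all $i$.*

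By (9), for a suitable constant $C_0$,
$$\frac d{dt}\big[e^{-\delta t}(s_i-s_j)\big]\ge\delta e^{-\delta t}\big(\Phi_i-\Phi_j-C_0|\varepsilon|\big).$$
Suppose the right side is positive at $t$. While it stays positive, we have $s_i>0$ after $t$. Thus $\Phi_i$ is constant, and $\Phi_j$ is nonincreasing by concavity of $F_j$. The right side therefore stays positive forever. Then $e^{-\delta t}(s_i-s_j)$ is positive and increasing, which contradicts boundedness of the slacks. This proves the claim.

Fix any $\eta>0$ with $\rho_1+2\eta\le\min_i\Phi_i(S_i(0))$. Choose $M$, independent of $\varepsilon$, so that any creator $j$ who has received $M$ units of traffic has $F_j'\le0$ and $\Phi_j\le\rho_1+\eta/2$. Some creator reaches this amount by time $T_0=NM$, and its slack is zero at that moment. By the claim, all indices are then at most $\rho_1+\eta$.

An index below its initial value is past its peak and cannot rise again. Here each index has fallen by at least $\eta$, so concavity gives
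$$\Phi_i\le\rho_1+\eta,\qquad\beta_i:=-\kappa\rho_iF_i'\in[c,C]\qquad(t\ge T_0).$$

Now fix $t\ge T_0$ and $j$. Apply the claim at the first time $t'$ at which $S_j$ equals $S_j(t)$. It gives
$$\Phi_i(t')\le\Phi_j(t)+C_0|\varepsilon|<\Phi_i(S_i(0)).$$
Hence $\Phi_i(t)\le\Phi_i(t')\le\Phi_j(t)+C_0|\varepsilon|$, which proves (a).

We record some consequences for $t\ge T_0$. Since $\Phi_1\ge\rho_1$, part (a) gives $W_j\ge c$ for $j\ne1$. Each $F_i$ is now nonincreasing in time, so (8) gives $|Y_i-\rho_i|\le CW_i$. Let $Z=\sum_iS_i$. Then
$$\dot Y=\delta\sum_iu_i(Y_i-\rho_i-\kappa\rho_iW_i)=O(1)\dot Z,$$
and (1), (3) and (9) yield
$$\dot Y_i=\delta(Y_i-\hat\Phi_i)+O(\varepsilon)\dot Z,\qquad\frac d{dt}\hat\Phi_i=-\beta_i\dot S_i+O(\varepsilon)\dot Z,\tag{12}$$
$$\dot\Omega_{ij}=\delta(\beta_j\dot S_j-\beta_i\dot S_i)+O(\varepsilon)\dot Z.\tag{13}$$

### EC.3.3. Proof of Parts (b) and (c)

All times below are at least $T_0$. Put $w(t)=F_1(S_1(t))$. Then $w(T_0)\ge c$ and $-Cw\le\dot w\le0$.

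**Step 1: Creator 1 receives a fixed share.** On an interval $J$, the index of a creator $j\ne1$ falls by at least $c\int_Ju_j$. By (a), it falls by at most $C\int_Ju_1+C|\varepsilon|$. Summing over $j$ shows that
$$\int_Ju_1\ge c|J|\qquad\text{whenever }|J|\ge C_1|\varepsilon|.\tag{14}$$
This proves (b) for creator 1. It also gives $S_1\to m_1$ and $\Phi_1\to\rho_1$, so (c) follows from (a) and $\beta_i\ge c$.

For $j\neq1$, put $G_j=\hat\Phi_j-\hat\Phi_1$. Write $\langle f\rangle_a^b$ for the average of $f$ over $[a,b]$ with weight $e^{-\delta t}$. By (12), the function $e^{-\delta t}(s_j-s_1)$ has derivative $e^{-\delta t}(\delta G_j+O(\varepsilon)\dot Z)$. Therefore
$$\langle G_j\rangle_a^b\ge-C|\varepsilon|\langle\dot Z\rangle_a^b\quad\text{if }s_j(a)=s_1(b)=0,\tag{15}$$
$$\langle G_j\rangle_a^b\le C|\varepsilon|\langle\dot Z\rangle_a^b\quad\text{if }s_1(a)=0\text{ and either }s_j(b)=0\text{ or }b=\infty.\tag{16}$$

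**Step 2: Total growth is at most of order $w$.** Let $h=L|\varepsilon|$, where $L\ge C_1$ is a large constant and $\varepsilon$ is small enough that $h\le1$. Cut $[T_0,\infty)$ into blocks $J_0,J_1,\dots$ of length $h$. Let $z_n$ be the increase of $Z$ on $J_n$, and let $w_n$ be the value of $w$ at its start. For $n\ge2$, put $\bar z_n=\sum_{|l-n|\le2}z_l$.

Suppose that $j\ne1$ is served in $J_n$, where $n\ge2$. Let $t'\le t''$ be the first and last zeros of $s_j$ in $J_n$. By (14), $s_1$ has zeros $a\in J_{n-2}$ and $b\in J_{n+2}$. Apply (16) on $[a,t']$ and (15) on $[t'',b]$. Both intervals have length between $h$ and $3h$, so there are $\tau'\in[a,t']$ and $\tau''\in[t'',b]$ with
$$G_j(\tau')-G_j(\tau'')\le C\bar z_n/L .$$
On the other hand, (12) gives
$$G_j(\tau')-G_j(\tau'')\ge c\int_{J_n}\dot S_j-Chw_n-C|\varepsilon|\bar z_n .$$
Sum over the served creators $j\neq1$, and use $\int_{J_n}\dot S_1\le Chw_n$ and $|\varepsilon|\le1/L$. We obtain
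$$z_n\le Chw_n+C\bar z_n/L,$$
with $C$ independent of $L$.

Set $\xi_n=z_n/(hw_n)$. The bounds on $w$ give $\xi_n\le Ce^{Chn}$ and show that neighboring values $w_l$ are comparable. Fixing $L$ large, we get
$$\xi_n\le C+\tfrac12\max_{l\le n+2}\xi_l\qquad\text{for all }n\ge0 .$$
Iterating $d$ times yields $\xi_n\le2C+2^{-d}Ce^{Ch(n+2d)}$. For small $\varepsilon$, the last term tends to zero as $d\to\infty$. Thus $z_n\le Chw_n$ for all $n$. Consequently,
$$Z(b)-Z(a)\le Cw(a)(b-a+h),\qquad\langle\dot Z\rangle_a^b\le Cw(a)\ \text{ if }b-a\ge h.\tag{17}$$
The second bound follows from the first by cutting $[a,b]$ into pieces of length between $h$ and $2h$. It also holds for $b=\infty$.

**Step 3: No creator waits long.** By (14), $\Phi_1$ falls by at least $c$ on $[T_0,T_0+1]$. By (a), every creator is served there. Put $T=T_0+1$.

Any interval after $T$ in which $j\neq1$ is not served lies in a maximal such interval $(a,b)$. Here $a\ge T_0$, $s_j(a)=0$, and either $s_j(b)=0$ or $b=\infty$. Suppose that $b-a\ge3H$, where $H=L'|\varepsilon|\le1$ and $L'\ge2L$ is another constant. Choose a zero $t\in[a+H,a+2H]$ of $s_1$.

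By (12), for a suitable constant $C_2$, the function
$$\tilde G=G_j+C_2|\varepsilon|\,(Z-Z(a))$$
has derivative at least $c\dot S_1\ge0$ on $(a,b)$. By (14), it rises by at least $cHw(a)$ on the second half of $[a,t]$. The first half carries at least half the weight, so
$$\langle\tilde G\rangle_a^t+cHw(a)\le\tilde G(t)\le\langle\tilde G\rangle_t^b .$$
By (15) and (17), $\langle\tilde G\rangle_a^t\ge-C|\varepsilon|w(a)$. By (17), $\langle Z-Z(a)\rangle_t^b\le Cw(a)$, and so (16) and (17) give $\langle\tilde G\rangle_t^b\le C|\varepsilon|w(a)$.

Dividing by $|\varepsilon|w(a)$ gives $L'\le C$, with $C$ independent of $L'$. For large $L'$ this is a contradiction, which proves (b).

### EC.3.4. Proof of Part (d)

The following lemma holds for any $N$.

**Lemma 2.** *An open interval after $T_0$ in which only $i$ and $j$ are served meets at most three phases, and these cover it except for their endpoints. In a phase $\{i,j\}$ after $T_0$, we have $\Omega_{ij}=0$ and $c\dot S_j\le\dot S_i\le C\dot S_j$.*

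*Proof.* On the interval, $\min(s_i,s_j)=0$. Suppose that $s_j$ is positive between two of its zeros. Then $i$ alone is served there, and (11) gives $\frac d{dt}(\chi_js_j)=\chi_j\Omega_{ji}$. By (13), $\Omega_{ji}$ is strictly increasing. So $\chi_js_j$ cannot rise and then fall, a contradiction. The same argument applies to $s_i$.

Hence the set $\{s_i=s_j=0\}$ is an interval, possibly a point or empty. On each component of its complement, a single creator is served. In its interior, (11) gives $u_j\Omega_{ij}=u_i\Omega_{ij}=0$, so $\Omega_{ij}=0$. Then (13) makes $\dot S_i$ and $\dot S_j$ comparable, so both are positive. ∎

If $N=2$, there are at most three phases after $T_0$. The last is unbounded, and by (b) it serves both creators. This proves (d). ∎

## EC.4. Proof of Theorem 2

For $t\ge T_0$ and small $\varepsilon$, every $\hat\Phi_i$ lies within $2\eta$ of $\rho_1$. By (10), so does $Y$. Hence $\kappa W_i=(\rho_1-\rho_i)/\rho_i+O(\eta)$, and the bracket in (3) equals $K_{ij}/\kappa+O(\eta)$, with constants independent of $\eta$.

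Fix $\eta$ small enough at the outset. Assumption 2 then gives
$$\Omega_{ij}+\Omega_{jk}+\Omega_{ki}\ge c|\varepsilon|\qquad\text{whenever }\varepsilon\Gamma_{ijk}>0\text{ and }t\ge T_0.\tag{18}$$
Every triple can be ordered in this way. So at each such time, every triple contains a pair with $|\Omega|\ge c|\varepsilon|$.

**Upper bound.** Let $J\subset[T_0,\infty)$ be a closed interval of length $c_1|\varepsilon|$, where $c_1$ is a small constant. Since $R(J)=0$, Lemma 1 shows that no triple of creators is served in each of four disjoint subintervals of $J$.

Call a compact subinterval of $J$ *crowded* if it serves at least three creators. A family of pairwise disjoint crowded intervals has at most $3\binom N3$ members. It follows that at most $3\binom N3$ points meet all crowded intervals. To find them, take the infimum of the right endpoints, discard the intervals containing it, and repeat. If this produces $d$ points, then choosing intervals from right to left produces $d$ disjoint crowded intervals.

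These points cut $J$ into open intervals that each serve at most two creators. By Lemma 2, $J$ meets at most $9\binom N3+3$ phases, and these cover it except for finitely many points. This proves (a). Covering an interval of length $\ell\ge|\varepsilon|$ by such intervals $J$ gives the upper bound in (b).

**Lower bound.** By Proposition 1(b), every interval of length $C|\varepsilon|$ after $T$ serves all $N\ge3$ creators. By (a), it has a change of phase in its interior. An interval of length $\ell$ therefore meets at least $\lfloor\ell/(C|\varepsilon|)\rfloor+1$ phases. ∎

## EC.5. Proof of Theorem 3

We work after time $T$. Every phase is bounded, and at a change of phase the creators of both adjoining phases have zero slack. Three facts hold for any distinct creators $l,n$.

- **(F1)** $\Omega_{ln}=0$ throughout a phase $\{l,n\}$. This is Lemma 2.
- **(F2)** $\Omega_{ln}$ strictly decreases in a phase that serves $l$ but not $n$. Indeed, Lemma 2 gives $\dot S_l\ge c\dot Z$ there, and (13) applies.
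- **(F3)** If $s_l=0$ at the start of a phase $\{n\}$, then $\Omega_{ln}\ge0$ at that time. If $\Omega_{ln}\ge0$ at its start, then $s_l>0$ at its end. Both statements follow from (11) and (F2).

Below, $(i,j,k)$ stands for any cyclic shift of the labeling in the theorem. We need one more fact.

- **(F4)** If a phase $\{j,k\}$ ends with $\Omega_{ij}>0$, the next phase does not serve $i$.

The phase $\{i,j\}$ is excluded by (F1). At the start of a phase $\{i\}$ or $\{i,k\}$, we would have $s_j=0$, $\Omega_{jk}=0$ and $\Omega_{ji}<0$. By Lemma 2, $u_i$ is locally bounded away from zero in either phase. Then (11) would make $s_j$ negative, which proves (F4).

Call a phase $\{j\}$ *forward* if $\Omega_{ij}\ge0$ at its start. By (F3), this is the case whenever the preceding phase serves $i$.

**Step 1: A forward phase starts the pattern.** At the end of a forward phase $\{j\}$ we have $s_i>0$. So the next phase is $\{k\}$ or $\{j,k\}$.

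In the second case, $\Omega_{ij}>0$ at the end of $\{j,k\}$ by (F2). By (F4), the following phase is $\{j\}$ or $\{k\}$. It cannot be $\{j\}$, since (F3) would make both $s_i$ and $s_k$ positive at its end, leaving no possible successor.

In both cases we reach a phase $\{k\}$ whose predecessor serves $j$. That phase is forward, and induction gives the stated pattern.

**Step 2: A forward phase exists.** Suppose there is none after $T$. A phase $\{j\}$ is then preceded by a phase that serves $k$ but not $i$. By (F3), $s_k>0$ at its end, so it is followed by $\{i\}$ or $\{i,j\}$.

A phase $\{j,k\}$ cannot be followed by $\{k\}$ or $\{i\}$, since either would be forward. Nor can it be followed by $\{i,k\}$, since (F1) and (18) would give $\Omega_{ij}>0$, contrary to (F4). So it is followed by $\{j\}$ or $\{i,j\}$.

The creators therefore enter service in the reverse cyclic order. Let $t_1<t_2<t_3$ be successive entry times of $j$, $i$ and $k$. By (F1) and (F3),
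$$\Omega_{jk}(t_1)\le0,\qquad\Omega_{ij}(t_2)\le0,\qquad\Omega_{ki}(t_3)\le0 .$$
The phases in $(t_1,t_2)$ are among $\{j,k\}$ and $\{j\}$. Those in $(t_2,t_3)$ are among $\{i,j\}$ and $\{i\}$. Hence $\Omega_{ij}(t_3)\le0$ by (F1) and (F2).

Likewise, $\Omega_{jk}$ can rise only during the phase $\{i\}$. There its rate of change is $O(\varepsilon)$ by (13), and the phase has length $O(\varepsilon)$ by Proposition 1(b). The cyclic sum at $t_3$ is thus at most $C\varepsilon^2$, which contradicts (18).

Finally, uniform spillovers give $\Gamma_{123}=\rho_1\Delta_{123}<0$, which yields the stated directions. ∎

## EC.6. Proof of Proposition 2

### EC.6.1. Proof of Part (a)

We first show that at every state, some pair among the three creators has $|\Omega|\ge c|\varepsilon|$. Suppose all three values are at most $|\varepsilon|$ in absolute value. By (3), the three indices $\hat\Phi_l$ lie within $O(\varepsilon)$ of some $y\ge\rho_N$. By (4) and (5), the cyclic sum is $\varepsilon(y\Delta_{ijk}/\kappa+O(\varepsilon))$, and the claim follows.

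Cut $[a,a+1]$ into equal intervals of length $h\in[c_1|\varepsilon|/2,\,c_1|\varepsilon|]$, with $c_1$ small. Lemma 1 with $\nu=\mu h/4$ gives a loss of at least $c\mu^2h^2|\varepsilon|$ on each. Discounted losses telescope to the revenue shortfall. There are $1/h$ intervals, so the shortfall is at least $ce^{-\delta a}\mu^2h|\varepsilon|$, which proves (a).

### EC.6.2. Proof of Part (b)

Write $g$ for the common factor $g_i$. Parametrize paths by $\tau=\sum_i(x_i-x_i(0))$, so that $d\tau=g\,dt$, and let primes denote $d/d\tau$. Let $x(\tau)$ be the path of an arbitrary allocation and $x^*(\tau)$ that of the index policy. The latter does not depend on $\varepsilon$. Put $z=x-x^*$, and mark quantities along $x^*$ with a star.

Under linear growth, $f(x)=\sum_i\rho_i(x_i+\kappa S_i)$ is separable, with $\partial_if=\Phi_i$ and $\partial_i^2f<0$. So $x^*(\tau)$ maximizes $f$ among points $x\ge x(0)$ with the given $\tau$.

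For $i\neq1$, the coordinate $x_i^*$ stays bounded, because $i$ is served only while $\Phi_i\ge\rho_1>\rho_i$. Hence $\partial_i^2f\le-c$ within distance one of $x_i^*$. Since $z_1=-\sum_{i\ne1}z_i$, concavity gives
$$f(x)-f(x^*)\le-c\min(|z|^2,|z|).\tag{19}$$

Along $x$, put $\omega=e^{-\delta t}/g$ and $\psi=\sum_i\rho_i(x_i'+rS_i)$. Then $\Pi=\int\omega\psi\,d\tau$ and $\omega'=-(\delta+O(\varepsilon))\omega$. Integration by parts gives
$$\int_0^\infty\omega(\psi-\psi^*)\,d\tau=\int_0^\infty\omega\big[\delta(f(x)-f(x^*))+O(\varepsilon)|z|\big]d\tau.\tag{20}$$

Let $U(\tau)$ be the revenue of the index policy started at $x^*(\tau)$. It is bounded and satisfies $g^*U'=\delta U-\psi^*$. Since $g-g^*=O(\varepsilon)|z|$, and $t$ is the time along $x$,
$$(e^{-\delta t}U)'=\omega(gU'-\delta U)=\omega\big[-\psi^*+O(\varepsilon)|z|\big].$$
Integrating this identity and using (19) and (20), we obtain for small $\varepsilon$
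$$\Pi-U(0)\le\int_0^\infty\omega\big[C|\varepsilon||z|-c\min(|z|^2,|z|)\big]d\tau\le C\varepsilon^2 .$$

Finally, let $N\ge3$ and let Assumption 1 hold. The index policy serves all creators from a time that is bounded uniformly in $\varepsilon$. On the next unit interval, all its shares exceed a fixed $\mu>0$. Part (a) then gives the matching lower bound. ∎
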